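# Training Robust Kernel Classifiers on Randomly Perturbed Observations in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training of kernel classifiers when each observation is a probability law that can only be sampled, and the kernel is a bounded black box. We treat two standard convex approximations of a chance constraint on the margin: the ellipsoidal one and the conditional value-at-risk (CVaR) one. For norm bound $B$ and violation probability $\alpha$, our algorithm attains expected excess robust risk $O(B\log M/\sqrt{\alpha M})$ from $2M$ examples. Its expected time is $O(M^2\log M)$, counting draws, kernel evaluations and real arithmetic at unit cost. For fixed $\alpha$ this is, up to logarithms, the guarantee of kernel stochastic gradient descent on exactly known data, whereas nested sampling takes time of order $M^3$. No condition on dimension, smoothness or eigenvalues is needed.

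When the mean embeddings of the observations have margin $\gamma$, we obtain expected classification error $\varepsilon$ in expected time $\tilde O(\gamma^{-4}\varepsilon^{-1})$. We prove that, up to logarithms, every learner needs this many draws in the worst case, even for the linear kernel. As a consequence, the dependence of the first bound on the accuracy is nearly optimal for CVaR with Lipschitz losses.

**Keywords:** robust optimization, chance constraints, uncertain classification, kernel functions, multilevel Monte Carlo

## 1. Introduction

A support vector machine (SVM) labels a point $z$ by the sign of an expansion

$$f(z)=\sum_i a_iK(z_i,z).\tag{1}$$

When the observations are known exactly, stochastic gradient descent (SGD) trains such a classifier at a cost that does not depend on the kernel. After $M$ steps and $O(M^2)$ kernel evaluations, its expected hinge risk is within $O(B/\sqrt M)$ of that of the best function of norm at most $B$ (see, e.g., Kivinen et al., 2004).

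Suppose now that an observation $x$ with label $y$ is known only through a law $U_x$ of possible positions. A robust classifier should satisfy the chance constraint

$$\mathrm{Prob}_{z\sim U_x}\big(yf(z)\le 0\big)\le\alpha\tag{2}$$

for most examples. For linear classifiers with known moments, (2) has a well-known conic quadratic approximation (Bhattacharyya et al., 2004; Shivaswamy et al., 2006). Ben-Tal et al. (2012) asked for scalable robust classifiers when no feature map is available, so that one can only perturb observations and call a kernel routine. They sample several kernel matrices and solve a saddle point problem built from them. Their analysis concerns the sampled problem, and leaves open how much work a guarantee for the actual uncertainty requires.

We show that, for fixed $\alpha$ and any bounded kernel, uncertainty adds only logarithmic factors to the SGD bound.

1. The ellipsoidal and CVaR versions of the robust SVM can be solved to expected accuracy $\varepsilon$ with expected work $\tilde O(\alpha^{-2}(B/\varepsilon)^4)$ (Theorem 1). The best general bound we know from existing methods has $(B/\varepsilon)^6$ in place of $(B/\varepsilon)^4$.
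2. If the mean embeddings have margin $\gamma$, expected classification error $\varepsilon$ is reached with expected work $\tilde O(\gamma^{-4}\varepsilon^{-1})$ (Theorem 5).
3. Up to logarithms, that many draws are necessary even for the linear kernel and with unlimited computation (Theorem 6). Hence the exponent 4 in Theorem 1 is optimal for CVaR over Lipschitz losses (Corollary 7).

In these worst-case terms, learning with an arbitrary kernel takes hardly longer than reading the draws that a linear classifier would need.

Section 2 explains the obstacle and Section 3 reviews earlier work. Section 4 gives the model and the main theorem, and Section 5 the algorithm. Sections 6 and 7 treat separable data and lower bounds. The longer proofs are in the appendices.

### 1.1 Notation

The reproducing kernel Hilbert space of $K$ is $\mathcal H$, with norm $\|\cdot\|$ and feature map $\phi(z)=K(z,\cdot)$. For a measure $Q$ we write $Q(h)=\int h\,dQ$, and $|Q|$ is its total mass. The mean and standard deviation of $h(z)$ under $U_x$ are $m_x(h)$ and $s_x(h)$. We put $a_+=\max(a,0)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O$ hides logarithmic factors.

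## 2. Motivation: The Cost of Sampling an Uncertain Kernel

In the application of Ben-Tal et al. (2012), $x$ is a protein structure and $U_x$ moves each atom at random within the experimental resolution. The kernel compares two structures by an expensive computation, and no formula for the moments of $\phi(z)$ is available.

Consider one SGD step on a robust loss, with $\|f\|\le B$. The step needs the robust margin of $f$ at the current example to accuracy $B/\sqrt M$. Since $f(z)$ may fluctuate by order $B$, this takes about $M$ draws from $U_x$. By then the expansion (1) has about $M$ terms, so each draw costs $M$ kernel evaluations. The total over $M$ steps is $M^3$.

Section 7 shows that the $M^2$ draws cannot in general be avoided. The saving must therefore come from spending very few kernel evaluations on a typical draw. We keep approximations of $f$ with about $4,16,64,\dots$ terms, and evaluate the short ones on many draws and the long ones on few. Three difficulties arise:

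- The approximations must follow a function that changes at every step.
- Their rare large errors must be controlled, because robust losses are sensitive to tails.
- The resulting subgradients must correspond to points of the uncertainty set, up to a negligible error.

Propositions 2, 3 and 4 deal with these in turn.

## 3. Related Work

**Robust kernel classifiers.** Bhadra et al. (2010) put independent noise on the entries of the kernel matrix. Such noise also occurs in quantum kernels, whose training cost is studied by Gentinetta et al. (2022). Ben-Tal et al. (2012) point out that perturbed observations produce dependent entries instead. Their $L$ sampled matrices on $n$ examples cost $O(Ln^2)$ evaluations, and their solver converges at rate $O(1/T^2)$ in the number $T$ of iterations. We keep their access to the data, but place the uncertainty in the margin constraints, where it controls (2) directly. Couellan and Jan (2017) and Maggioni and Spinelli (2023) bound the image of an uncertainty set for particular kernels or approximate feature maps.

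**Learning from distributions.** If only the mean of $f(z)$ enters the loss, our problem is a support measure machine (Muandet et al., 2012; see also Szabó et al., 2016). Nyström embeddings (Chatalic et al., 2022) and random features (e.g., Wang et al., 2026) cost the number of draws times the number of landmarks or features. Without spectral assumptions, the usual guarantees take both to be of order $M$ per example. Compressing $M$ draws to $\sqrt M$ points (Shetty et al., 2022) and evaluating (1) on these still costs $M^{3/2}$ per step.

**Nested expectations.** The $M^3$ scheme of Section 2 is a kernel version of the biased SGD of Hu et al. (2020). Dai et al. (2017) avoid inner sampling by learning a dual function, which must be well approximated in a prescribed class. Cesa-Bianchi et al. (2011) construct unbiased gradients from noisy copies for analytic losses and special kernels.

**Ideas we borrow.** Multilevel estimation is due to Heinrich (1998) and Giles (2008), and Giles and Haji-Ali (2019) apply it to nested risk estimation. Perceptron corrections were used for covering numbers by Zhang (2002) and for sparsifying a fixed SVM by Cotter et al. (2013). Lemma 8 is a margin bound of standard type (cf. Bartlett and Shawe-Taylor, 1999), which we combine with chaining. Our selection routine resembles that of Floyd and Rivest (1975), and Section 6 uses the boosting scheme of Freund (1995). The new ingredients are the amortized maintenance of all the sparse approximations during training, and the subgradients computed from them.

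## 4. Uncertainty Sets in Feature Space

### 4.1 Assumptions

**A.1.** $K$ is a measurable positive semidefinite kernel with $K(z,z)\le1$, and $\mathcal H$ is separable.

**A.2.** Examples $(x,y)$, with $y\in\{-1,1\}$, follow a distribution $P$. An algorithm may request a new example and see its label. It may request an independent *draw* $z\sim U_x$ for an example it holds, and it may evaluate $K$ at two drawn points.

**A.3.** The loss $\ell:\mathbb R\to\mathbb R$ is convex, nondecreasing and 1-Lipschitz.

*Work* counts requests, kernel evaluations, subgradients of $\ell$, random numbers and operations on reals, each at unit cost. We denote by $\nu$ the law of one draw from a new example. A finite training set is covered by taking $P$ uniform on it. A regularized offset is covered by using the kernel $(K+1)/2$.

### 4.2 Two Models of Uncertainty

For bounded measurable $h$, define $R_x(h)$ and a constant $G\ge 1$ in one of two ways:

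$$\begin{array}{lll}
\text{(E)}&R_x(h)=m_x(h)+\kappa s_x(h),&G=1+\kappa,\\[2pt]
\text{(C)}&R_x(h)=\sup\{Q(h):\ |Q|=1,\ 0\le Q\le U_x/\alpha\},\qquad&G=\alpha^{-1/2}.
\end{array}$$

Here $\kappa\ge0$ and $0<\alpha\le1$. On $\mathcal H$, each is the support function of an uncertainty set. In (E) this set is the covariance ellipsoid of radius $\kappa$ around the mean of $\phi(z)$. In (C) it consists of the means of $\phi(z)$ under all admissible reweightings of $U_x$, and $R_x$ is the CVaR (Rockafellar and Uryasev, 2000; Nemirovski and Shapiro, 2006). Both reduce to the mean when $\kappa=0$ or $\alpha=1$.

Both functionals are sublinear, and the Cauchy–Schwarz inequality gives

$$|R_x(h)-R_x(h')|\le G\|h-h'\|_{L_2(U_x)}.\tag{3}$$

The worst margin of $f$ over the uncertainty set is $-R_x(-yf)$. The robust problem is therefore

$$\mathcal L^*=\inf_{\|f\|\le B}\mathcal L(f),\qquad \mathcal L(f)=\mathbb E\,\ell\big(R_x(-yf)\big).\tag{4}$$

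To connect (4) with (2), take the hinge loss $\ell(r)=(1+r)_+$. In (E) take $\kappa^2=(1-\alpha)/\alpha$, so that $G\le\sqrt{2/\alpha}$. Then $R_x(-yf)<0$ implies (2). For (E) this is Cantelli's inequality. For (C), if (2) failed, $U_x$ conditioned on $\{yf\le0\}$ would be an admissible $Q$. Hence

$$P\{(x,y):\text{(2) fails}\}\le\mathcal L(f).$$

### 4.3 The Main Result

**Theorem 1** *Let A.1–3 hold, let $R_x$ be given by (E) or (C), and let $M=4^J$ for an integer $J\ge1$. The algorithm of Section 5.3 uses $2M$ examples, $O(M^2)$ draws and expected work $O(M^2\log M)$. It stores $O(M\log M)$ numbers and points. It returns an expansion $\bar f$ with at most $2M$ terms and $\|\bar f\|\le B$, such that*

$$\mathbb E\,\mathcal L(\bar f)-\mathcal L^*\le 1000\,\frac{GBJ}{\sqrt M}.$$

*For a new example from $P$, the values $R_x(\pm\bar f)$ can then be estimated with work $O(M\log M)$. The absolute error of each estimate, averaged over training, the example and the draws, is at most $300\,GBJ/\sqrt M$.*

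Thus accuracy $\varepsilon\le GB/2$ costs $O\big((GB/\varepsilon)^4\log^5(GB/\varepsilon)\big)$. We have not optimized the constants.

## 5. An Algorithm Based on Layered Approximations

Throughout this section, for $j=0,\dots,J$,

$$\delta_j=B2^{-j},\qquad \delta=\delta_J=B/\sqrt M,\qquad N_j=M/4^j.$$

Note that $\delta_j/\sqrt{N_j}=\delta$ for every $j$.

### 5.1 Maintaining Sparse Approximations

The algorithm holds a function $f$ with $\|f\|\le B$ and a *pool* of at most $3M$ points. For each level $j=1,\dots,J$ it holds an expansion $f^j$, with residual $r_j=f-f^j$. We put $f^0=0$. The invariant is

$$\|r_j\|\le B,\qquad |r_j|\le\delta_j\text{ on the pool},\qquad f^j\text{ has fewer than }2\cdot4^j\text{ terms}.\tag{5}$$

**Repair$(j)$.** Apply the first applicable rule, until neither applies.

1. *Reset.* If $\|r_j\|>B$, or $f^j$ has $2\cdot4^j$ terms, set $f^j=0$.
2. *Correction.* If $|r_j(u)|>\delta_j$ at a pool point $u$, append the term $\delta_j\,\mathrm{sign}(r_j(u))\,\phi(u)$ to $f^j$.

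**Update$(\xi)$**, for $\xi=a\phi(z)+a'\phi(z')$ of *length* $\lambda=|a|+|a'|$.

1. Add $z$ and $z'$ to the pool and repair every level.
2. Put $\theta=\min(1,B/\|f-\xi\|)$. Replace $f$ by $\theta(f-\xi)$ and each $f^j$ by $\theta f^j$. Repair every level.

**Proposition 2** *Repair$(j)$ terminates with (5). Started from $f^j=0$, it makes fewer than $4^j$ corrections. If updates of lengths $\lambda_1,\dots,\lambda_M$ are applied starting from $f=f^j=0$, the total number $k_j$ of corrections at level $j$ satisfies*

$$k_j\le\sum_{t=1}^M\left(\frac{4\lambda_t}{\delta_j}+\frac{2\lambda_t^2}{\delta_j^2}\right).\tag{6}$$

**Proof** A correction lowers $\|r_j\|^2$ by $2\delta_j|r_j(u)|-\delta_j^2K(u,u)>\delta_j^2$. When $f^j=0$ we have $\|r_j\|^2\le B^2=4^j\delta_j^2$. Fewer than $4^j$ corrections can follow, and they trigger no reset. From any other state, the routine stops or resets within $2\cdot4^j$ corrections. This proves the first two claims.

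For (6) we account for the increases of $\|r_j\|^2$. After the first step of an update, $|r_j|\le\delta_j$ at $z$ and $z'$, so $|\langle r_j,\xi\rangle|\le\delta_j\lambda$. Replacing $r_j$ by $\theta(r_j-\xi)$ therefore adds at most $2\delta_j\lambda+\lambda^2$.

A reset caused by the norm lowers $\|r_j\|^2$. A reset caused by the number of terms adds at most $4^j\delta_j^2$, and occurs at most once per $2\cdot4^j$ corrections. Since $\|r_j\|^2$ starts at zero and is nonnegative,

$$k_j\delta_j^2\le\sum_t(2\delta_j\lambda_t+\lambda_t^2)+\tfrac12k_j\delta_j^2 .$$

Rearranging gives (6). ■

### 5.2 Layered Functions

Call $h=\Delta_1+\dots+\Delta_J$ *layered* if $|\Delta_j|\le9\delta_j$ everywhere, and $\Delta_1,\dots,\Delta_j$ can be evaluated at a point with work $O(4^j)$. The partial sums $h_j=\sum_{i\le j}\Delta_i$ satisfy $|h-h_j|\le9\delta_j$. In particular $|h|\le9B$.

Given (5), let $\Delta_j$ be $f^j-f^{j-1}$ clipped to $[-9\delta_j,9\delta_j]$. Then $\tilde f=\sum_j\Delta_j$ is layered. Although the coarse levels are inaccurate, the clipping costs only about as much as the finest tolerance.

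**Proposition 3** *Let the pool contain $M$ independent points from $\nu$. Let $f,f^1,\dots,f^J$ be random functions, depending on the pool in any way, that satisfy $\|f\|\le B$ and (5). Then*

$$\mathbb E\|f-\tilde f\|_{L_2(\nu)}\le95J\delta.$$

**Proof** See Appendix A. ■

For layered functions, values and subgradients of $R_x$ are cheap at every observation.

**Proposition 4** *Fix $x$, a layered function $h$, and model (E) or (C). With $O(M)$ draws and work $O(MJ)$ one can produce a number $\hat R$ and, independently, a random functional $g(h')=c\,h'(z)+c'h'(z')$, whose mean we denote by $\bar g$, such that*

*(a) $\mathbb E|\hat R-R_x(h)|\le200GJ\delta$;*

*(b) $\bar g(h)\ge R_x(h)-200GJ\delta$;*

*(c) $\bar g(h')\le R_x(h')+G\sup|h'|/\sqrt M$ for every bounded measurable $h'$;*

*(d) $\mathbb E(|c|+|c'|)^2\le3G^2$.*

**Proof** See Appendix B. ■

### 5.3 The Algorithm

1. *Initialization.* Form the pool from one draw of each of $M$ new examples. Set $f_1=0$, all $f^j=0$, and $\eta=\delta/G$.
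2. *Step $t=1,\dots,M$.* Request a new example $(x,y)$. Apply Proposition 4 to $h=-y\tilde f_t$, and take $p\in\partial\ell(\hat R)$. Obtain $f_{t+1}$ by Update$(\xi_t)$, where
$$\xi_t=-\eta p y\,\big(c\phi(z)+c'\phi(z')\big).$$
3. *Output.* Return $\bar f=M^{-1}\sum_{t=1}^Mf_t$. Also return approximations of $\bar f$, obtained by running Repair from zero at every level.

### 5.4 Proof of Theorem 1

*Accuracy.* Fix $f^*$ with $\|f^*\|\le B$. Condition on the past and on the example of step $t$, and write

$$R=R_x(-yf_t),\qquad R^*=R_x(-yf^*),\qquad e=\|f_t-\tilde f_t\|_{L_2(U_x)}.$$

Since $\ell$ is convex and 1-Lipschitz and $0\le p\le1$,

$$\ell(R)-\ell(R^*)\le2|\hat R-R|+p(R-R^*).\tag{7}$$

By (3) and (a), $\mathbb E|\hat R-R|\le Ge+200GJ\delta$.

The function $h+yf_t$ is bounded by $10B$ and has $L_2(U_x)$ norm $e$. Hence (b), (c) and (3) give

$$\bar g(-yf_t)=\bar g(h)-\bar g(h+yf_t)\ge R-2Ge-210GJ\delta.$$

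Also $\bar g(-yf^*)\le R^*+G\delta$ by (c). As $p$ and $g$ are independent, (7) yields

$$\ell(R)-\ell(R^*)\le\eta^{-1}\mathbb E\langle\xi_t,f_t-f^*\rangle+4Ge+611GJ\delta.\tag{8}$$

Now remove the conditioning. The example is independent of the past, so Jensen's inequality and Proposition 3 give $\mathbb Ee\le95J\delta$.

By (d), the length of $\xi_t$ satisfies $\mathbb E\lambda_t^2\le3\delta^2$. Since $f_{t+1}$ is the projection of $f_t-\xi_t$ on the ball of radius $B$,

$$\|f_{t+1}-f^*\|^2\le\|f_t-f^*\|^2-2\langle\xi_t,f_t-f^*\rangle+\lambda_t^2 .$$

Summing gives $\sum_t\mathbb E\langle\xi_t,f_t-f^*\rangle\le(B^2+3M\delta^2)/2=2M\delta^2$. Averaging (8) over $t$ and using the convexity of $\mathcal L$, we get

$$\mathbb E\mathcal L(\bar f)-\mathcal L(f^*)\le(2+380+611)\,GJ\delta\le1000\,GJ\delta.$$

The bound for a new example follows from (3), Proposition 3 and (a), applied to $\bar f$.

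*Work.* We store the expansions, and also the norms and pool values of $f$ and of each $r_j$. This takes $O(MJ)$ space. Apart from resets and corrections, a step takes work $O(MJ)$.

A reset or correction, together with the next search of the pool, takes work $O(M)$. Every reset discards at least one term, so there are no more resets than corrections. By (6) and $\mathbb E\lambda_t^2\le3\delta^2$,

$$\sum_j\mathbb Ek_j\le M\sum_j\left(\frac{8\delta}{\delta_j}+\frac{6\delta^2}{\delta_j^2}\right)\le28M.$$

The output step makes fewer than $\sum_j4^j\le2M$ corrections and takes work $O(M^2)$. The expected total is $O(M^2J)$. ■

## 6. A Prediction Rule for Separable Data

Say that $P$ has *mean margin* $\gamma$ if some $f^*$ with $\|f^*\|\le1$ satisfies $y\,m_x(f^*)\ge\gamma$ almost surely. This is much weaker than separating all realizations. For example, if $z\in\{-1,1\}$ has mean $\gamma y$, the linear kernel has mean margin $\gamma$, yet a single draw has the wrong sign with probability $(1-\gamma)/2$.

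A classifier may draw from the test observation. Its *error* is the probability of a wrong label, taken over training, the test example and these draws. Our rule is a majority vote of classifiers supplied by Theorem 1.

**Theorem 5** *Let A.1–2 hold, let $P$ have mean margin $\gamma\in(0,1]$, and let $\varepsilon\in(0,1/2]$. Given $\gamma$ and $\varepsilon$, a classifier with error at most $\varepsilon$ can be trained with expected work*

$$O\big(\gamma^{-4}\varepsilon^{-1}\log^5(2/\gamma)\log^3(2/\varepsilon)\big).$$

*The number of draws always obeys the same bound. Training uses $\tilde O(\gamma^{-2}\varepsilon^{-1})$ examples, and a prediction takes work $O(\gamma^{-2}\log^3(2/\gamma)\log(2/\varepsilon))$.*

**Proof** See Appendix C. ■

## 7. Lower Bounds

The next theorem counts only draws. It allows free labels, unlimited computation, and adaptive choice of the observation to be sampled.

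**Theorem 6** *There is an absolute constant $c_0>0$ with the following property. Let $0<\gamma,\varepsilon\le c_0$, and let $K$ be the linear kernel on the unit ball of $\mathbb R^{d+1}$, where $d=\lfloor1/(34\gamma^2)\rfloor$. Suppose that a learner makes at most $T$ draws in training, and has error at most $\varepsilon$ for every $P$ with mean margin $\gamma$. Then*

$$T=\Omega\left(\frac{1}{\gamma^4\varepsilon\log^2(1/(\gamma\varepsilon))}\right).$$

*This holds even if the learner sees the coordinates of its draws and the classifier is given the exact law of the test observation.*

**Proof** See Appendix D. ■

**Corollary 7** *Consider model (C) with any $\alpha\in(0,1]$, and let $\varepsilon/B$ be below a sufficiently small absolute constant. Take $\ell(r)=(\tau+r)_+$ with $\tau=\varepsilon/c_0$. An algorithm that returns $f\in\mathcal H$ with $\mathbb E\mathcal L(f)-\mathcal L^*\le\varepsilon$ on all instances satisfying A.1–2 needs $\Omega\big((B/\varepsilon)^4/\log^2(B/\varepsilon)\big)$ draws in the worst case.*

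**Proof** Put $\gamma=\sqrt2\tau/B$. Take a distribution with mean margin $\gamma$ for the linear kernel, and let $f^*$ be its separator. Add a coordinate with unit vector $e_0$. Replace $U_x$ by the law $U'_x$ that follows $U_x$ with probability $\alpha$ and equals $ye_0$ otherwise. A draw from $U'_x$ needs at most one draw from $U_x$.

For $f^\circ=B(f^*+e_0)/\sqrt2$, the value of $yf^\circ$ on the support of $U_x'$ is at most its value at $ye_0$. A worst reweighting is therefore $U_x$. The robust margin of $f^\circ$ is thus at least $\tau$, and $\mathcal L^*=0$.

For any $f$, the reweighting $U_x$ is admissible, so $\mathcal L(f)\ge\tau P\{y\,m_x(f)\le0\}$. The classifier $\mathrm{sign}(m_x(f))$ therefore has error at most $c_0$, and Theorem 6 applies. ■

## 8. Conclusion

For bounded kernels and observations that can be sampled, the ellipsoidal and CVaR robust SVMs can be trained, at fixed reliability, within logarithmic factors of the usual cost of kernel SGD. The dependence on accuracy is nearly optimal for CVaR with Lipschitz losses. For classification under a mean margin, the dependence on both margin and error is nearly optimal.

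We do not know the optimal dependence on $\alpha$, and our lower bounds do not cover (E) with $\kappa>0$. The guarantees concern chance constraints, not the worst point in the support of $U_x$. The algorithm has not been tested experimentally.

## Appendix A. Proof of Proposition 3

### A.1 A Lemma on the Pool

**Lemma 8** *Let $u_1,\dots,u_M$ be independent with law $\nu$. With probability at least $1-1/M$, the following holds for all $j\in\{1,\dots,J\}$ and all $r\in\mathcal H$. If $\|r\|\le B$ and $\max_i|r(u_i)|\le\delta_j$, then*

$$\nu\{|r|>3\delta_j\}\le14J4^j/M.$$

**Proof** Fix $j$ and put $k=7J4^j$. Suppose that some $r$ violates the claim, and take a second independent sample $u'_1,\dots,u'_M$. The number of its points with $|r|>3\delta_j$ has mean above $2k$. By Chebyshev's inequality, it is at least $k$ with probability at least $1/2$.

Apply Repair$(j)$ from zero to $r$, with the $2M$ points as the pool. It gives a function $q$ with $|r-q|\le\delta_j$ on both samples. This $q$ is a sum of fewer than $4^j$ terms $\pm\delta_j\phi(u)$. It thus belongs to a family of at most $(4M+1)^{4^j}\le2^{5J4^j}$ functions, which depends only on the unordered set of points.

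On the event above, $|q|\le2\delta_j$ on the first sample, while $|q|>2\delta_j$ at $k$ or more points of the second. Swap each pair $u_i,u_i'$ independently with probability $1/2$. This preserves the joint law, and a fixed $q$ shows the stated pattern with probability at most $2^{-k}$.

The claim therefore fails at level $j$ with probability at most $2\cdot2^{5J4^j-k}\le2M^{-4}$. Summing over $j$ completes the proof. ■

### A.2 The Clipping Error

Fix $z$, and note that $|r_0(z)|=|f(z)|\le\delta_0$. If $|r_{j-1}(z)|\le3\delta_{j-1}$ and $|r_j(z)|\le3\delta_j$, then $|f^j(z)-f^{j-1}(z)|\le9\delta_j$, so level $j$ is not clipped.

Thus, if $|r_j(z)|\le3\delta_j$ for all $j$, then $|f(z)-\tilde f(z)|\le3\delta$. Otherwise let $j$ be the first level with $|r_j(z)|>3\delta_j$. The earlier layers sum to $f^{j-1}(z)$, and hence

$$|f(z)-\tilde f(z)|\le3\delta_{j-1}+\sum_{i\ge j}9\delta_i\le24\delta_j.$$

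On the event of Lemma 8 it follows that

$$\|f-\tilde f\|^2_{L_2(\nu)}\le9\delta^2+\sum_{j=1}^J576\,\delta_j^2\,\frac{14J4^j}{M}=(9+8064J^2)\delta^2\le(90J\delta)^2.$$

Off that event we use $|f-\tilde f|\le10B$, which adds at most $10B/M\le5\delta$ to the expectation. ■

## Appendix B. Proof of Proposition 4

### B.1 Means

Let $Q$ be a probability measure that we can sample. For each $j$, average $\Delta_j$ over $N_j$ new samples, and add the averages. This *multilevel mean* is unbiased for $Q(h)$, and its variance is at most $\sum_j81\delta_j^2/N_j=81J\delta^2$. It takes $O(M)$ samples and $\sum_jO(N_j4^j)=O(MJ)$ work for evaluations.

### B.2 The Ellipsoidal Model

Write $s=s_x(h)$. We construct an accurate estimate of $s$ that is rarely too small. For independent $z,z'\sim U_x$ put

$$V_j=|h_j(z)-h_j(z')|,\qquad A_j=\big(V_j-18(\delta_j-\delta)\big)_+,\qquad Y_j=\tfrac12(A_j^2-A_{j-1}^2).$$

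We have $|V_j-V_{j-1}|\le18\delta_j$ and $\delta_{j-1}-\delta_j=\delta_j$, so $0\le A_j-A_{j-1}\le36\delta_j$. Moreover $A_0=0$, $A_J=V_J$ and $\mathbb EV_J^2=2s^2$. Consequently

$$0\le Y_j\le36\delta_jV_J,\qquad\sum_j\mathbb EY_j=s^2,\qquad\mathbb EY_j^2\le(51s\delta_j)^2.$$

Let $\hat v$ be the sum over $j$ of the average of $N_j$ copies of $Y_j$, all independent. Put $\sigma=51\sqrt J\delta$. Then $\hat v$ has mean $s^2$ and is a sum of independent nonnegative variables whose second moments total at most $\sigma^2s^2$. Define

$$\hat s=\sqrt{\hat v}+2\sqrt J\sigma=\sqrt{\hat v}+102J\delta.$$

We claim that

$$\mathbb E|\hat s-s|\le153J\delta,\qquad\mathrm{Prob}(\hat s<s)\le1/M.\tag{9}$$

If $s=0$, then $\hat v=0$ almost surely and (9) is clear. Otherwise $\mathbb E|\sqrt{\hat v}-s|\le\mathbb E|\hat v-s^2|/s\le\sigma$, which gives the first bound.

For the second, use $e^{-a}\le1-a+a^2/2$ for $a\ge0$. Chernoff's method then gives the lower tail bound of Maurer (2003),

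$$\mathrm{Prob}(\hat v\le s^2-a)\le\exp\big(-a^2/(2\sigma^2s^2)\big).$$

The event $\hat s<s$ implies $\hat v\le s^2-2\sqrt J\sigma s$. Its probability is thus at most $e^{-2J}\le1/M$, proving (9).

We always have $s/\hat s\le9B/(102\delta)\le\sqrt M/11$. Together with (9), this gives

$$\mathbb E(s/\hat s)\le1+M^{-1/2},\qquad\mathbb E(s/\hat s)^2\le3/2.\tag{10}$$

Let $\hat R$ be the multilevel mean under $U_x$ plus $\kappa\hat s$. Then (a) holds. With an independent copy of $\hat s$ and new draws $z,z'$, define

$$g(h')=h'(z)+\kappa\,\frac{h(z)-h(z')}{2\hat s}\,\big(h'(z)-h'(z')\big).$$

Its mean is $\bar g(h')=m_x(h')+\kappa\,\mathrm{Cov}_{U_x}(h,h')\,\mathbb E(1/\hat s)$.

Part (b) follows from $s^2/\hat s\ge2s-\hat s$ and (9). Part (c) follows from $\mathrm{Cov}_{U_x}(h,h')\le s\cdot s_x(h')$ and (10). Finally, $|c|+|c'|\le1+\kappa|h(z)-h(z')|/\hat s$. By (10) its root mean square is at most $1+\sqrt3\kappa\le\sqrt3G$, which is (d). The costs are those of Section B.1.

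### B.3 The CVaR Model

For a finite measure $\pi$ and $0<\beta\le|\pi|$, put

$$T_\beta(\pi)=\max\{\omega(h):0\le\omega\le\pi,\ |\omega|=\beta\}.$$

Thus $R_x(h)=T_\alpha(U_x)/\alpha$.

*A resampling bound.* Suppose that $|\pi|\le1$ and that, $\pi$-almost everywhere, $h$ lies in an interval of length $W$. Let $\hat\pi$ consist of $N$ independent samples from $\pi/|\pi|$, each with mass $|\pi|/N$. Then

$$\mathbb E|T_\beta(\hat\pi)-T_\beta(\pi)|\le W\sqrt{\beta/N}.\tag{11}$$

By shifting and scaling it suffices to treat $0\le h\le W$ and $|\pi|=1$. In that case $T_\beta(\pi)=\int_0^W\min(\beta,\pi\{h>t\})\,dt$. Let $q=\pi\{h>t\}$, and let $\hat q$ be its empirical value. If $q\le\beta$, the integrand changes by at most $\mathbb E|\hat q-q|\le\sqrt{\beta/N}$ in expectation. If $q>\beta$, the expected change is $\mathbb E(\beta-\hat q)_+$. This decreases in $q$, so it obeys the same bound. Integration gives (11).

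*Selection.* We keep an accepted measure $\omega_j$, an undecided measure $\pi_j$, and a quota $\beta_j=\alpha-|\omega_j|$. Start with $\omega_1=0$ and $\pi_1=U_x$. For $j=1,\dots,J$:

1. Resample $\pi_j$ to $\hat\pi_j$ with $N_j$ points, and evaluate $h_j$ on them.
2. Find $\tau_j=\max\{t:\hat\pi_j\{h_j\ge t\}\ge\beta_j\}$.
3. Form $\omega_{j+1}$ by adding to $\omega_j$ the points with $h_j>\tau_j+18\delta_j$. Discard the points with $h_j<\tau_j-18\delta_j$. The others form $\pi_{j+1}$.

The choice of $\tau_j$ ensures $0<\beta_{j+1}\le|\pi_{j+1}|$. Return the probability measure

$$\hat Q=\frac1\alpha\left(\omega_{J+1}+\beta_{J+1}\frac{\pi_{J+1}}{|\pi_{J+1}|}\right).$$

*Admissibility.* Resampling preserves a measure in expectation, and $\omega_{j+1}+\pi_{j+1}\le\omega_j+\hat\pi_j$. Also $\alpha\hat Q\le\omega_{J+1}+\pi_{J+1}$. Hence $\mathbb E\hat Q\le U_x/\alpha$, so $\mathbb E\hat Q$ is admissible in (C).

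*Accuracy.* Since $|h-h_j|\le9\delta_j$, the corresponding quantile of $h$ under $\hat\pi_j$ is within $9\delta_j$ of $\tau_j$. The value of $h$ is strictly above that quantile at newly accepted points, and strictly below it at discarded points. A maximizer in $T_{\beta_j}(\hat\pi_j)$ thus takes all of the former and none of the latter. Therefore

$$\omega_j(h)+T_{\beta_j}(\hat\pi_j)=\omega_{j+1}(h)+T_{\beta_{j+1}}(\pi_{j+1}).$$

Under $\pi_{j+1}$ we have $|h-\tau_j|\le27\delta_j$. So under $\pi_j$ the values of $h$ lie in an interval of length $108\delta_j$. This also holds for $j=1$, because $|h|\le9B$.

By (11), each resampling changes $\omega_j(h)+T_{\beta_j}(\pi_j)$ by at most $108\sqrt\alpha\,\delta$ in expected absolute value. The final proportional choice loses at most $54\alpha\delta$. Dividing by $\alpha$, we obtain

$$\mathbb E|\hat Q(h)-R_x(h)|\le162GJ\delta.\tag{12}$$

Let $\hat R$ be the multilevel mean under $\hat Q$. Let $g(h')=h'(z)$, where $z$ is sampled from an independent copy of $\hat Q$; here $z'=z$ and $c'=0$. Parts (a) and (b) follow from (12) and Section B.1, part (c) from admissibility, and (d) is immediate. All finite measures involved have $O(M)$ atoms, so sorting and sampling take work $O(M\log M)$. ■

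## Appendix C. Proof of Theorem 5

*A weak learner.* Apply Theorem 1 with $\kappa=0$, $B=1/\gamma$ and the hinge loss, so that $\mathcal L^*=0$. Predict the sign of the estimate $\hat m$ of $m_x(\bar f)$. The error is at most

$$\mathbb E(1-y\hat m)_+\le1300J/(\gamma\sqrt M).$$

This is at most $1/3$ for some $M=O(\gamma^{-2}\log^2(2/\gamma))$. The guarantee holds for every reweighting of $P$, since reweighting preserves the mean margin.

*Boosting.* Let $k$ be the least odd integer with $k\ge18\ln(2/\varepsilon)$. Let $\Phi_t(s)$ be the probability that $s$ plus $k-t$ independent signs is negative, where each sign is $+1$ with probability $2/3$. Hoeffding's inequality gives $\Phi_0(0)\le e^{-k/18}\le\varepsilon/2$. Put $w_t(s)=\Phi_t(s-1)-\Phi_t(s+1)\in[0,1]$. For $v=\pm1$,

$$\Phi_t(s+v)-\Phi_{t-1}(s)=w_t(s)\big(\mathbf 1_{v=-1}-\tfrac13\big).\tag{13}$$

We construct classifiers $H_1,\dots,H_k$. Write $S_t=\sum_{i\le t}yH_i(x)$, where each vote uses its own draws.

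In round $t$, request $N=\lceil8Mk/\varepsilon\rceil$ examples and accept each with probability $w_t(S_{t-1})$. If at least $2M$ are accepted, train $H_t$ on the first $2M$ of them, with new draws. Otherwise the round fails and $H_t\equiv1$. The final rule is the majority vote, and its error is $\mathbb E\Phi_k(S_k)$.

Condition on the earlier rounds and let $W$ be the acceptance probability. If the round succeeds, the training examples are independent samples from the accepted distribution. Then $H_t$ has expected error at most $1/3$ on that distribution, and the expected increment in (13) is nonpositive.

Failure contributes at most $W\cdot\mathrm{Prob}(\text{failure})\le4M/N$. This is clear if $W\le4M/N$. Otherwise Chebyshev's inequality bounds the failure probability by $4/(NW)$. Hence

$$\mathbb E\Phi_k(S_k)\le\varepsilon/2+4Mk/N\le\varepsilon.$$

A vote takes work $O(MJ)$. Screening takes $O(k^2NMJ)=O(k^3M^2J/\varepsilon)$ in all, and the $k$ training runs take expected work $O(kM^2J)$. There are $kN$ examples, and a prediction takes $k$ votes. ■

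## Appendix D. Proof of Theorem 6

A rare class of examples will carry the information about a hidden vector. Recognizing one member of this class takes about $d$ draws, and about $d$ members must be found. We may assume $T\ge1$, and $d$ is large because $c_0$ is small.

### D.1 The Instances

By the Gilbert–Varshamov bound there is a set $\mathcal W\subset\{\pm1\}^d$ with $|\mathcal W|\ge e^{d/8}$ and pairwise Hamming distances at least $d/4$. Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. There is an absolute $p_0>0$ such that, for distinct $w,w'\in\mathcal W$,

$$\mathrm{Prob}\big(\langle w,v\rangle\ge1,\ \langle w',v\rangle\le-1\big)\ge p_0.\tag{14}$$

Indeed, the coordinates where $w$ and $w'$ agree contribute at most 2 in absolute value with probability at least $3/4$. Independently, by the central limit theorem, the others contribute at least 3 to $\langle w,v\rangle$ with probability bounded away from zero.

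Set

$$\rho=32\varepsilon/p_0\le\tfrac12,\qquad C=\min\big\{2\sqrt d,\ 1+\sqrt{2\ln(8T)}\big\}.$$

Choose $w$ uniformly from $\mathcal W$. To generate an example, take independently a uniform label $y$, a vector $v$ as above, and a bit $b$ with mean $\rho$. Put $a=y\langle w,v\rangle$.

Call the example *hard* if $b=1$ and $a\ge1$. Put $t=0$ for a hard example and $t=\max(C,1-a)$ otherwise, so that $0\le t\le2\sqrt d$. A draw from the observation is

$$z=(v,\zeta)/\sqrt2,\qquad\zeta\in\{\pm1\},\qquad\mathbb E\zeta=yt/(4\sqrt d).$$

The vector $f=\sqrt2\,(w,4\sqrt d)$ has squared norm $34d$ and satisfies $y\,m_x(f)=a+t\ge1$. So the mean margin is at least $\gamma$.

### D.2 A Good Classifier Determines $w$

The law of a hard observation depends only on $v$. Let $F(v)$ be the classifier's answer on that law, and put

$$\mathrm{err}_w=\mathrm{Prob}\big(|\langle w,v\rangle|\ge1,\ F(v)\ne\mathrm{sign}\langle w,v\rangle\big).$$

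The classifier errs with probability at least $(\rho/2)\,\mathrm{err}_w$. By (14), at most one member of $\mathcal W$ has $\mathrm{err}<p_0/2$. Call it $\hat w$, choosing arbitrarily if there is none. Then $\varepsilon\ge(\rho p_0/4)\,\mathrm{Prob}(\hat w\ne w)$, so $\mathrm{Prob}(\hat w\ne w)\le1/8$.

Now modify the training data by setting $t=C$ for all examples that are not hard. When the learner first draws from an example, its vector $v$ is independent of the past. By Hoeffding's inequality and the choice of $C$, the event $1-a>C$ then has probability at most $1/(8T)$.

The original and modified experiments can thus be coupled to agree with probability at least $7/8$. In the modified one, $\mathrm{Prob}(\hat w\ne w)\le1/4$. By Fano's inequality, the mutual information $I$ between $w$ and the learner's view satisfies

$$I\ge\tfrac34\cdot\tfrac d8-\ln2\ge d/16.\tag{15}$$

### D.3 The Information in $T$ Draws

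We stay in the modified experiment. Reveal all pairs $(y_i,v_i)$ and the learner's random bits, which are independent of $w$. Let $\chi_i$ indicate that example $i$ is hard. Its signs $\zeta$ are fair if $\chi_i=1$. Otherwise they have mean $y_i\vartheta$, where $\vartheta=C/(4\sqrt d)\le1/2$. The Kullback–Leibler divergence of the first law from the second is $-\frac12\ln(1-\vartheta^2)\le\vartheta^2$.

Put $D=\lfloor1/(2\vartheta^2)\rfloor\ge1/(4\vartheta^2)$. Reveal $\chi_i$ after the $D$th draw from example $i$. Later draws from it can be simulated, so we omit them from the record. Let $n_i\le D$ be the number of recorded draws and $X_i=n_i/D$. Then $\sum_iX_i\le T/D$.

Use the reference law in which every sign from example $i$ has mean $y_i\vartheta$ and every revealed bit has mean $\rho$. Mutual information is at most the expected divergence of the record, given $w$ and all the $b_i$, from this reference law. The chain rule, $\vartheta^2D\le1/2$ and $-\ln(1-\rho)\le2\rho$ give

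$$I\le\sum_i\mathbb E\Big[\big(\tfrac12+\ln\tfrac1\rho\big)\chi_iX_i+2\rho X_i\Big].\tag{16}$$

We next show that the learner cannot concentrate its recorded draws on hard examples:

$$\mathbb E[\chi_iX_i]\le8\rho\,\mathbb EX_i.\tag{17}$$

Generate all sign sequences in advance. Condition on everything except $b_i$ and the signs of example $i$. If $a_i<1$, then $\chi_i=0$ and there is nothing to prove. Otherwise $\chi_i=b_i$, and $n_i$ is a stopping time for those signs.

Write $\mathbb E_1$ and $\mathbb E_0$ for expectations under the two values of $b_i$. The divergence between the stopped sequences is at most $\vartheta^2\mathbb E_1n_i\le\frac12\mathbb E_1X_i$. The Donsker–Varadhan inequality and $0\le X_i\le1$ give

$$\mathbb E_1X_i\le\tfrac12\mathbb E_1X_i+\ln\mathbb E_0e^{X_i}\le\tfrac12\mathbb E_1X_i+2\mathbb E_0X_i.$$

Hence $\rho\,\mathbb E_1X_i\le4\rho\,\mathbb E_0X_i\le8\rho(1-\rho)\mathbb E_0X_i$, which proves (17).

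Combining (15), (16) and (17),

$$\frac d{16}\le\rho\Big(6+8\ln\frac1\rho\Big)\frac TD\le\rho\Big(6+8\ln\frac1\rho\Big)\frac{TC^2}{4d}.$$

If $T\ge\gamma^{-4}\varepsilon^{-1}$, the theorem holds. Otherwise $C^2=O(\log(1/(\gamma\varepsilon)))$, and the last display gives the stated bound. ■

## References

P. Bartlett and J. Shawe-Taylor. Generalization performance of support vector machines and other pattern classifiers. In *Advances in Kernel Methods*. MIT Press, 1999.

A. Ben-Tal, S. Bhadra, C. Bhattacharyya, and A. Nemirovski. Efficient methods for robust classification under uncertainty in kernel matrices. *JMLR*, 13:2923–2954, 2012.

S. Bhadra, S. Bhattacharya, C. Bhattacharyya, and A. Ben-Tal. Robust formulations for handling uncertainty in kernel matrices. In *ICML*, 2010.

C. Bhattacharyya, L. R. Grate, M. I. Jordan, L. El Ghaoui, and I. S. Mian. Robust sparse hyperplane classifiers: application to uncertain molecular profiling data. *Journal of Computational Biology*, 11, 2004.

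N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Online learning of noisy data. *IEEE Transactions on Information Theory*, 57, 2011.

A. Chatalic, N. Schreuder, A. Rudi, and L. Rosasco. Nyström kernel mean embeddings. In *ICML*, 2022.

A. Cotter, S. Shalev-Shwartz, and N. Srebro. Learning optimally sparse support vector machines. In *ICML*, 2013.

N. Couellan and S. Jan. Feature uncertainty bounding schemes for large robust nonlinear SVM classifiers. arXiv:1706.09795, 2017.

B. Dai, N. He, Y. Pan, B. Boots, and L. Song. Learning from conditional distributions via dual embeddings. In *AISTATS*, 2017.

R. W. Floyd and R. L. Rivest. Expected time bounds for selection. *Communications of the ACM*, 18, 1975.

Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 1995.

G. Gentinetta, A. Thomsen, D. Sutter, and S. Woerner. The complexity of quantum support vector machines. arXiv:2203.00031, 2022.

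M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7, 2019.

S. Heinrich. Monte Carlo complexity of global solution of integral equations. *Journal of Complexity*, 14, 1998.

Y. Hu, S. Zhang, X. Chen, and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. In *NeurIPS*, 2020.

J. Kivinen, A. J. Smola, and R. C. Williamson. Online learning with kernels. *IEEE Transactions on Signal Processing*, 52, 2004.

F. Maggioni and A. Spinelli. A novel robust optimization model for nonlinear support vector machine. arXiv:2306.06223, 2023.

A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4, 2003.

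K. Muandet, K. Fukumizu, F. Dinuzzo, and B. Schölkopf. Learning from distributions via support measure machines. In *NIPS*, 2012.

A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, 17, 2006.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.

A. Shetty, R. Dwivedi, and L. Mackey. Distribution compression in near-linear time. In *ICLR*, 2022.

P. K. Shivaswamy, C. Bhattacharyya, and A. J. Smola. Second order cone programming approaches for handling missing and uncertain data. *JMLR*, 7:1283–1314, 2006.

Z. Szabó, B. Sriperumbudur, B. Póczos, and A. Gretton. Learning theory for distribution regression. *JMLR*, 17, 2016.

Y. Wang, X. Liu, and Y. Ding. Scalable and adaptive distribution regression via random features. arXiv:2610.24892, 2026.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.
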